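# The Number of Triad Tests Needed to Learn Linear Latent Causal Structure with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Triad constraints orient causal relations between latent variables, but the algorithm that introduced them can use on the order of $n^3$ independence tests for $n$ latent variables. We determine how far this number can be reduced. The model is linear, acyclic and non-Gaussian, with two known pure indicators per latent variable. The covariance is known exactly, and error-free tests may be applied to linear combinations of the indicators.

We show that in every set of $N\ge2$ structures with the same covariance, some single Triad constraint holds for between one third and two thirds of them. The optimal number of tests therefore lies between $\log_2N$ and $1.71\log_2N$, without faithfulness. Certifying a given structure takes exactly $\lceil\log_2\chi\rceil$ tests, where $\chi$ is the chromatic number of its transitive reduction, and at most one test under faithfulness. Finally, a polynomial-time algorithm learns any structure with $\log_2 n!+3n$ tests, within $3n$ of the worst-case optimum, whereas tests fixed in advance number $\Theta(n^2)$ in the worst case.

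## 1 Introduction

Methods for learning linear latent structure draw on two kinds of information. Covariance constraints, such as the Tetrad constraints, locate latent variables and, under faithfulness, give the Markov equivalence class of the graph over them [Silva *et al.*, 2006]. Independence constraints use non-Gaussianity to decide the directions that remain. Covariances are cheap to compute, while each independence constraint calls for a nonparametric test. It is therefore natural to ask how many of these tests are needed.

Cai *et al.* [2019] introduced the Triad constraint and showed that two pure children per latent variable suffice to learn the structure. Like DirectLiNGAM [Shimizu *et al.*, 2011], their method repeatedly finds and removes a root, which can take on the order of $n^3$ pairwise tests. Later work extended the constraint [Xie *et al.*, 2020; Dai *et al.*, 2022] and characterized equivalence under arbitrary latent structure [Dai *et al.*, 2026]. For observed variables, tests against groups of variables [Tashiro *et al.*, 2014] and ancestor regression [Schultheiss and Bühlmann, 2023] give a quadratic count. Lower bounds have been studied for conditional independence tests [Zhang *et al.*, 2024; Franquesa Monés *et al.*, 2026], but such tests cannot distinguish Markov equivalent graphs. We know of no earlier subquadratic procedure, or matching lower bound, for yes/no independence tests between linear forms.

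The question resembles sorting under partial information. For the linear extensions of a partial order, Kahn and Saks [1984] showed that some comparison splits the candidates in a bounded ratio; this is the setting of the classical 1/3–2/3 problem [Fredman, 1976; Linial, 1984]. For arbitrary sets of orders no such comparison need exist, and Fredman's bound of $\log_2N+2n$ comparisons needs its linear term. We find that Triad constraints are stronger than comparisons: they split *every* set of candidates in a ratio no worse than 1:2.

Under the assumptions of Section 2, the contributions are:

1. a 1/3–2/3 theorem for Triad constraints, which gives the optimal number of tests up to a constant factor for every covariance, candidate set and prior;
2. an exact formula for the number of tests that certify a structure; and
3. worst-case bounds of $\log_2n!+O(n)$ for adaptive tests and $\Theta(n^2)$ for tests fixed in advance.

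The lower bounds cover all independence tests between specified linear functions of the data.

## 2 Problem Definition

We study the problem solved by the second phase of the algorithm of Cai *et al.* [2019]. At that point the clusters have been found, and each latent variable still to be ordered has two observed surrogates.

**Definition 1** (Two-indicator model). *The latent vector $L=(L_1,\dots,L_n)$ and the observed vectors $X,X'$ satisfy*
$$L_a=\sum_{j\in \mathrm{Pa}(a)}b_{aj}L_j+N_a,\qquad X_a=L_a+\delta_a,\qquad X'_a=\lambda_aL_a+\delta'_a,$$
*where*

1) *the graph over $L$ is a DAG, and all displayed coefficients are nonzero;*

2) *the noise terms $N_a,\delta_a,\delta'_a$ are mutually independent and non-Gaussian, with finite positive variances.*

The learner knows the covariance of $(X,X')$. This gives $\Sigma=\mathrm{Cov}(L)$ as follows. For $a\ne b$ we have $\Sigma_{ab}=\mathrm{Cov}(X_a,X_b)$. If this is nonzero for some $b\neq a$, then $\lambda_a=\mathrm{Cov}(X'_a,X_b)/\Sigma_{ab}$ and $\Sigma_{aa}=\mathrm{Cov}(X_a,X'_a)/\lambda_a$. Otherwise $L_a$ is isolated in every compatible DAG and can be set aside. We therefore take $\Sigma$ as known and rescale so that $\lambda_a=1$.

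**Definition 2** (Candidates). *Given an order of the latent variables, regress each on its predecessors and draw an edge for every nonzero coefficient. The DAGs obtained from all orders are the candidates, and they form the set $\mathcal G(\Sigma)$.*

This is the usual DAG of a permutation [Raskutti and Uhler, 2018]. The true graph is a candidate. Conversely, giving the residuals of any candidate independent non-Gaussian laws with the right variances produces a model with the given observed covariance.

A candidate is *faithful* if the vanishing partial correlations of $\Sigma$ are exactly its d-separations. The faithful candidates, when there are any, form one Markov equivalence class $\mathcal M(\Sigma)$. We assume faithfulness only where we say so.

A *test* names two linear functions of $(X,X')$, possibly vector-valued, and is told whether they are independent. Triad constraints and generalized independent noise conditions [Xie *et al.*, 2020] are tests in this sense. Our upper bounds use only Triad constraints among three scalar linear combinations. The original algorithm also tests linear combinations once it has removed a root.

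## 3 Balanced Triad Constraints: A Brief Formulation

We identify $u\in\mathbb R^n$ with the variable $u^\top L$ and use the inner product $\langle u,v\rangle=u^\top\Sigma v$. Let $e_a$ be the $a$-th coordinate vector, and let $r(a\mid S)$ be its residual after projection on $\{e_s:s\in S\}$. Put $\omega_a=\Sigma^{-1}e_a$, so that $\langle\omega_a,u\rangle=u_a$. A set as a subscript denotes a span; for example, $e_S=\mathrm{span}\{e_s:s\in S\}$.

The noise terms of a candidate $G$ correspond to the orthogonal basis
$$\varepsilon^G_a=r(a\mid \mathrm{Pa}_G(a)),\qquad a=1,\dots,n.$$

**Definition 3** (Queries). *The support of a subspace $U$ in $G$ is $\mathrm{supp}_G(U)=\{a:\varepsilon_a^G\not\perp U\}$. A query is a pair of subspaces $(U,V)$. It holds in $G$ if the two supports are disjoint. A vector stands for the subspace it spans.*

The first proposition shows that tests, queries and Triad constraints have the same power. All proofs are in the Supplementary Material.

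**Proposition 1.** *On $\mathcal G(\Sigma)$, every test is either constant or equivalent to a query. Every nonconstant query $(U,V)$ is equivalent to the Triad constraint for the pair $\{(u+v)^\top X,\ v^\top X\}$ and the reference variable $v^\top X'$, for almost every $u\in U$ and $v\in V$.*

We use three properties of queries. The third is the relation behind ancestor regression [Schultheiss and Bühlmann, 2023], and is also close to the criteria of Dai *et al.* [2022].

**Proposition 2.** *In every candidate $G$:*

1) *$(U,V_1+V_2)$ holds if and only if both $(U,V_1)$ and $(U,V_2)$ hold.*

2) *For $u\ne0$, the query $(u,u^\perp)$ holds if and only if $u$ is parallel to some $\varepsilon_a^G$.*

3) *For $i\ne j$, the query $(e_i,\omega_j)$ fails if $j$ is a parent of $i$, and holds if $j$ is not an ancestor of $i$.*

The main theorem says that an informative Triad constraint always exists.

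**Theorem 1.** *Let $\mu$ be a probability distribution on $\mathcal G(\Sigma)$ that gives no candidate mass above $1/3$. Then some Triad constraint holds with $\mu$-probability in $[1/3,2/3]$. Moreover, for every $\mathcal F\subseteq\mathcal G(\Sigma)$ with $|\mathcal F|\ge2$, some Triad constraint holds in at least one third and at most two thirds of the members of $\mathcal F$.*

The constant is best possible, since the Markov equivalence class of a three-vertex chain has three members. The proof shows that if no query were balanced, the majority answers would define an orthogonal basis of noise terms. A random split of this basis then gives a contradiction.

**Example 1.** *Suppose the faithful candidates form a star with center $0$, leaves $1,\dots,m$ and no collider. There are $m+1$ of them, one for each choice of root. For a set $Y$ of leaves, $(e_0,\omega_Y)$ fails exactly when the root lies in $Y$. Hence $\lceil\log_2(m+1)\rceil$ Triad tests orient all $m$ edges, while testing edge by edge can take $m$.*

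## 4 Latent Structure Discovery with the Fewest Tests

We first find the cost of confirming a correct guess, and then the cost of searching. The last two subsections treat the worst case, with and without adaptivity.

### 4.1 Certifying a Structure

For $G\in\mathcal F\subseteq\mathcal G(\Sigma)$, a *certificate* is a set of tests whose answers in $G$ are shared by no other member of $\mathcal F$. Let $c_{\mathcal F}(G)$ be the smallest size of a certificate.

An edge $a\to b$ is a *cover edge* if it is the only directed path from $a$ to $b$. The cover edges form the transitive reduction of $G$. Let $\chi(G)$ be its chromatic number as an undirected graph.

**Theorem 2.**

1) *If $\mathcal F=\mathcal G(\Sigma)$, then $c_{\mathcal F}(G)=\lceil\log_2\chi(G)\rceil$ for every $G\in\mathcal F$.*

2) *If $\mathcal F\subseteq\mathcal M(\Sigma)$, then $c_{\mathcal F}(G)\le1$ for every $G\in\mathcal F$.*

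The single test in part 2 is explicit. Fix a causal order of $G$, and color each non-root opposite to its last parent. Then test a random combination of the noise terms of one color against a random combination of those of the other. Choo *et al.* [2022] use a related two-coloring of a forest to verify a DAG by interventions.

**Example 2.** *The transitive reduction of a complete DAG is a path, so one test rules out every other candidate. The DAG with paths $1\to2\to3\to5$ and $1\to4\to5$ reduces to a five-cycle and needs two tests without faithfulness. Suk and Tomon [2021] construct $n$-vertex Hasse diagrams with chromatic number $\Omega(n^{1/4})$. For these graphs, dropping faithfulness raises the cost from at most one test to at least $\frac14\log_2n-O(1)$.*

### 4.2 Searching a Set of Candidates

Let $Q(\mathcal F)$ be the least worst-case number of tests that always identifies a member of $\mathcal F$. For a prior $\mu$ with support $\mathcal F$, let $Q(\mu)$ be the least expected number, and let $H(\mu)$ be the entropy in bits. Theorems 1 and 2 lead to the following procedure.

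---

**Algorithm 1** SplitOrCertify

**Input:** $\Sigma$ and a prior $\mu$ with support $\mathcal F$. **Output:** the true graph.

1. While more than one candidate has positive mass:
   - if some $G$ has mass above $1/3$, run a smallest certificate for $G$;
   - otherwise, run a test given by Theorem 1;
   - condition $\mu$ on the answers.
2. Return the remaining candidate.

---

**Theorem 3.** *For every $\Sigma$, every nonempty $\mathcal F\subseteq\mathcal G(\Sigma)$ and every prior $\mu$ with support $\mathcal F$,*
$$\log_2|\mathcal F|\ \le\ Q(\mathcal F)\ \le\ \log_{3/2}|\mathcal F|\ \le\ 1.71\log_2|\mathcal F|,$$
$$\max\{H(\mu),\ \mathbb E_\mu c_{\mathcal F}(G)\}\ \le\ Q(\mu)\ \le\ 1.09\,H(\mu)+3\,\mathbb E_\mu c_{\mathcal F}(G).$$

Under faithfulness, completing what the Tetrad constraints leave open therefore takes $\Theta(\log|\mathcal M(\Sigma)|)$ Triad tests, whatever the number of variables. For any prior on the faithful candidates, the optimal expected number lies between $H(\mu)$ and $1.09H(\mu)+3$. Even arbitrary yes/no questions would need $H(\mu)$.

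### 4.3 Learning the Structure in Polynomial Time

Algorithm 1 keeps a list of candidates, which may be very long. When all orders are possible, depth-first search achieves a nearly optimal count without such a list.

---

**Algorithm 2** OrderBySearch

**Input:** $\Sigma$. **Output:** the true graph.

1. Set $W=\{1,\dots,n\}$ and start with an empty list. While $W\neq\varnothing$, call Visit$(j)$ for any $j\in W$.
2. Return the candidate defined by the order of the list.

Visit$(j)$:

1. Remove $j$ from $W$.
2. While $(e_W,\omega_j)$ fails, find by bisection an $i\in W$ for which $(e_i,\omega_j)$ fails, and call Visit$(i)$.
3. Put $j$ at the front of the list.

---

Each query is run as one Triad test, with random $u$ and $v$ as in Proposition 1. For the lower bounds we use the covariance $\Sigma_0=I+\mathbf 1\mathbf 1^\top$.

**Theorem 4.** *For every $\Sigma$, Algorithm 2 returns the true graph with probability one, using at most $\log_2n!+3n$ Triad tests and polynomially many arithmetic operations. For $\Sigma_0$, every method needs at least $\log_2n!$ tests in the worst case, even under faithfulness.*

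**Example 3.** *Root removal cannot reach this bound. Once an initial segment $S$ is established, it asks queries of the form $(e_a,\ r(b\mid S\cup\{a\}))$. If $a$ comes next, such a query holds. If some $x\ne a$ comes next and the covariance is $\Sigma_0$, then $r(x\mid S)$ is correlated with both vectors, so the query fails. Each failure excludes only one choice of the next variable. The worst case is therefore at least $\binom n2$ tests, however they are scheduled.*

### 4.4 Tests Fixed in Advance

One may wish to choose all tests after seeing the covariance, but before seeing any answer. Counting gives a lower bound of only $\log_2n!$. Moreover, by Example 2, one test can separate an order from all others. Nevertheless, no choice of linear functions improves on pairwise testing by more than a constant factor.

**Theorem 5.** *For every $\Sigma$, the $n(n-1)$ queries $(e_i,\omega_j)$ determine the graph. There is an absolute constant $c>0$ such that, for $\Sigma_0$, every fixed list of tests that determines the graph has at least $c\,n(n-1)$ members, even under faithfulness.*

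The proof shows that one test can separate only $O((n-1)!)$ of the $(n-1)\,n!/2$ pairs of orders that differ by an adjacent swap.

## 5 Discussion of the Assumptions

*Acyclicity* is needed for Theorem 1. Take $\Sigma=I$, known unit loadings, and the feedback models $L_1=tL_2+N_1$, $L_2=-tL_1+N_2$ with $t\in(0,1)$. Their noise bases are $\{e_1-te_2,\ e_2+te_1\}$. A query with two nonzero subspaces holds only if these are the two basis lines, and hence for at most one $t$. Distinguishing $N$ such models takes $N-1$ tests.

The *two indicators* serve to recover $\Sigma$ and to keep the measurement noise on the two sides of a test independent. The theorems therefore also hold, with the same proofs, when $L$ itself is observed.

*Exact covariances and error-free answers* are idealizations, as in other work on test counts. We make no claim about sample size, and a test on a long linear combination may have little power. The lower bounds do not cover methods that use numerical dependence scores. Nor do they cover methods that search over all linear combinations within one call, as in Dai *et al.* [2022].

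## 6 Conclusion

Given the covariance and exact answers, Triad constraints search any set of two-indicator structures within a factor $1.71$ of the information bound. In the worst case, the cubic test count can be lowered to $\log_2n!+O(n)$ and no further, and the optimum without adaptivity is quadratic. Two questions remain open: the best constants in Theorem 3, and whether $O(\log|\mathcal M(\Sigma)|)$ tests can be chosen in time polynomial in $n$.

---

# Supplementary Material

## A Proofs of the Theorems and Propositions

Non-Gaussianity enters through one classical result [Kagan *et al.*, 1973].

**Darmois–Skitovich Theorem.** *If $Z_1,\dots,Z_q$ are independent, and $\sum_i\alpha_iZ_i$ is independent of $\sum_i\beta_iZ_i$, then every $Z_i$ with $\alpha_i\beta_i\neq0$ is Gaussian, possibly degenerate.*

Call a set of vertices *ancestral* if it contains the parents of each of its members.

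**Lemma 1.** *Let $G\in\mathcal G(\Sigma)$.*

1) *The vectors $\varepsilon_a^G$ form an orthogonal basis. The coefficient of $\varepsilon_c^G$ in $e_i$ is the sum, over directed paths from $c$ to $i$, of the products of the edge coefficients. It equals $1$ for $c=i$.*

2) *If $S$ is ancestral, then $e_S=\varepsilon^G_S$. If also $\mathrm{Pa}(a)\subseteq S$ and $a\notin S$, then $\varepsilon_a^G=r(a\mid S)$. Hence every topological order of $G$ yields $G$ in Definition 2.*

3) *Distinct candidates have distinct sets of basis lines.*

*Proof.* The residuals along an order that defines $G$ are its Gram–Schmidt vectors $e_a-\sum_{j\in\mathrm{Pa}(a)}b_{aj}e_j$. Each is orthogonal to $e_{\mathrm{Pa}(a)}$, so it equals $\varepsilon_a^G$. Repeated substitution gives the path formula and part 1.

The path formula gives $e_S\subseteq\varepsilon_S^G$, and the dimensions agree. For $a$ as in part 2, we have $\varepsilon_a^G\perp e_S$ and $e_a-\varepsilon_a^G\in e_S$. This proves part 2.

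For part 3, suppose $\varepsilon_a^G$ is parallel to $\varepsilon^{G'}_{\sigma(a)}$ for all $a$, where $\sigma$ is a permutation. Then $e_{\sigma(a)}$ occurs in $\varepsilon_a^G$, so $\sigma(a)$ is $a$ or a parent of $a$ in $G$. Acyclicity forces $\sigma$ to be the identity. Parallel vectors have the same nonzero coordinates, so the parent sets agree. $\square$

### A.1 Proof of Proposition 1

Two linear functions of the data are independent if and only if no noise term occurs in both. One direction is immediate. For the other, apply the Darmois–Skitovich theorem to one coordinate of each function in which a shared term occurs.

If the functions share a measurement noise, the test fails in every candidate. Otherwise, let $U$ and $V$ be the spans of their coefficient vectors on $L$. The noise $N_a$ occurs in $u^\top L$ exactly when $\langle u,\varepsilon_a^G\rangle\ne0$. The test is therefore the query $(U,V)$.

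Conversely, fix a nonconstant query. There are finitely many vectors $\varepsilon_a^G$. So every $u\in U$ outside a finite union of proper subspaces has the same support as $U$ in all candidates, and likewise for $v\in V$. Since the query fails somewhere, $u$ and $v$ are nonzero. Since it holds somewhere, $\langle u,v\rangle=0$.

Both $(u+v)^\top X$ and $v^\top X$ then have covariance $\langle v,v\rangle>0$ with $v^\top X'$, and they are correlated with each other for almost every $u$. Their pseudo-residual in the sense of Cai *et al.* [2019] is
$$(u+v)^\top X-\frac{\mathrm{Cov}((u+v)^\top X,\ v^\top X')}{\mathrm{Cov}(v^\top X,\ v^\top X')}\,v^\top X=u^\top X.$$
The Triad constraint states that this is independent of $v^\top X'$. The two share no measurement noise, so the constraint is the query $(u,v)$. $\square$

### A.2 Proof of Proposition 2

Part 1 holds because the support of $V_1+V_2$ is the union of the two supports.

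If $u$ is parallel to $\varepsilon_a^G$, the supports of $u$ and $u^\perp$ are $\{a\}$ and its complement. Otherwise no basis vector is orthogonal to $u^\perp$, so $u^\perp$ has full support. This gives part 2.

The number $\langle\omega_j,\varepsilon_c^G\rangle$ is the $j$-th coordinate of $\varepsilon_c^G$. Thus the support of $\omega_j$ consists of $j$ and its children. By Lemma 1, the support of $e_i$ contains $i$ and otherwise only ancestors of $i$. Part 3 follows. $\square$

### A.3 Proof of Theorem 1

Suppose that no query holds with probability in $[1/3,2/3]$. Call a query *likely* if its probability exceeds $2/3$. Every query with probability above $1/3$ is then likely. Reasoning about majority answers is familiar from halving arguments [Angluin, 1988] and from the literature on balanced comparisons.

**Step 1: likely queries can be combined.** If $(U,V_1)$ and $(U,V_2)$ are likely, they hold together with probability above $1/3$. By Proposition 2, $(U,V_1+V_2)$ is likely. The same is true in the first argument.

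**Step 2: majority noise vectors.** For each $a$, define
$$Y_a=\{j\ne a:(e_a,\omega_j)\text{ is likely}\},\qquad P_a=\{j\neq a: j\notin Y_a\},\qquad \eta_a=r(a\mid P_a).$$
By acyclicity and Proposition 2, at least one of $(e_a,\omega_j)$ and $(e_j,\omega_a)$ holds in each candidate. Hence
$$j\in P_a\ \Longrightarrow\ (e_j,\omega_a)\text{ is likely}\ \Longrightarrow\ a\notin P_j. \tag{1}$$
By Step 1, both $(e_a,\omega_{Y_a})$ and $(e_{P_a},\omega_a)$ are likely. They hold together with probability above $1/3$.

Let $G$ satisfy both. The first query shows that no parent of $a$ lies in $Y_a$, so $e_a-\varepsilon_a^G\in e_{P_a}$. Since $a$ belongs to the support of $\omega_a$, the second shows that $\varepsilon_a^G\perp e_{P_a}$. Thus $\varepsilon_a^G=\eta_a$. It follows that $(\eta_a,\eta_a^\perp)$ has probability above $1/3$, and is therefore likely.

**Step 3: the $\eta_a$ form an orthogonal basis.** Let $a\ne b$. Some candidate satisfies both $(\eta_a,\eta_a^\perp)$ and $(\eta_b,\eta_b^\perp)$, so $\eta_a$ and $\eta_b$ are orthogonal or parallel. If they were parallel, $e_b$ would occur in $\eta_a$ and $e_a$ in $\eta_b$. Then $b\in P_a$ and $a\in P_b$, contrary to (1).

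**Step 4: a random split.** By Steps 2 and 3, every query $(\eta_a,\eta_b)$ with $a\ne b$ is likely. By Step 1, $(\eta_Z,\eta_{Z^c})$ is likely for every set $Z$.

By Lemma 1, at most one candidate has the basis lines of $\eta$. The others have total mass at least $2/3$. In each of them, some basis vector is non-orthogonal to two different vectors $\eta_a$ and $\eta_b$. A uniformly random $Z$ separates $a$ from $b$ with probability $1/2$, and the query $(\eta_Z,\eta_{Z^c})$ then fails.

Averaging gives a set $Z$ whose query fails with $\mu$-probability at least $1/3$. This query is not likely, which is a contradiction. So a balanced query exists, and Proposition 1 turns it into a Triad constraint.

For $|\mathcal F|\ge3$, apply this to the uniform distribution. If $\mathcal F=\{G,G'\}$, choose a basis vector $u$ of $G$ that lies on no basis line of $G'$, and use $(u,u^\perp)$. $\square$

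### A.4 Proof of Theorem 2

**Part 1, upper bound.** Let $t=\lceil\log_2\chi(G)\rceil$, and color the transitive reduction properly with strings in $\{0,1\}^t$. For each bit, ask $(\varepsilon_Z^G,\varepsilon_{Z^c}^G)$, where $Z$ is the set of vertices with that bit equal to $0$. These queries hold in $G$. Suppose they all hold in $G'$. Then each basis vector of $G'$ involves vectors $\varepsilon_a^G$ of only one color.

Fix a topological order of $G'$. We show by induction that its initial segments are ancestral in $G$. Let $S$ be such a segment, and let $x$ be the next vertex. By Lemma 1, $\varepsilon_x^{G'}=r(x\mid S)$ is obtained by expanding $e_x$ in the basis of $G$ and deleting the terms indexed by $S$. In particular, it involves $\varepsilon_x^G$.

Suppose $x$ has a $G$-parent outside $S$, and let $p$ be the last such parent in a topological order of $G$. A longer path from $p$ to $x$ would enter $x$ through a later parent, which would also lie outside the ancestral set $S$. Hence $p\to x$ is a cover edge, and $\varepsilon_p^G$ occurs in $\varepsilon_x^{G'}$ with coefficient $b_{xp}\ne0$. This is impossible, because $p$ and $x$ have different colors.

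So $S\cup\{x\}$ is ancestral in $G$. The two graphs share a topological order, and $G'=G$.

**Part 1, lower bound.** Let $a\to b$ be a cover edge. The proper ancestors of $b$ other than $a$ form an ancestral set $S$ containing $\mathrm{Pa}(a)$. So $G$ has a topological order that begins with $S,a,b$. Swap $a$ and $b$, and call the resulting candidate $G_{ab}$.

The two bases differ only in the plane spanned by $\varepsilon_a^G$ and $\varepsilon_b^G$. One new vector is $r(b\mid S)=\varepsilon_b^G+b_{ba}\varepsilon_a^G$, and the other is orthogonal to it. Each new vector is therefore non-orthogonal to both old ones. In particular, $G_{ab}\ne G$.

To each query $(U,V)$ we assign a bipartition of the vertices that separates $a$ from $b$ whenever the query distinguishes $G$ from $G_{ab}$. Note that such a query must have both $U$ and $V$ project nontrivially on the plane above.

Case 1). The query holds in $G$. Use $\mathrm{supp}_G(U)$ and its complement. If the query fails in $G_{ab}$, the two disjoint supports in $G$ both meet $\{a,b\}$. The bipartition therefore separates $a$ from $b$.

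Case 2). The query fails in $G$. If it holds in $G_{ab}$, the projections of $U$ and $V$ on the plane are the two new basis lines. Both supports in $G$ then contain $a$ and $b$, and they share no other vertex. Thus $\{a,b\}=\mathrm{supp}_G(U)\cap\mathrm{supp}_G(V)$, which can be true for at most one cover edge. Use any bipartition that separates the ends of that edge, if there is one.

A certificate with $t$ tests distinguishes $G$ from every $G_{ab}$. Its $t$ bipartitions therefore color the transitive reduction properly, and $2^t\ge\chi(G)$.

**Part 2.** Let $S$ be ancestral in a faithful candidate, and let $p,q\notin S$. We use the following fact:

> (∗) The partial covariance of $p$ and $q$ given $S$ is nonzero if and only if they have a common ancestor in the graph with $S$ deleted, where a vertex counts as its own ancestor.

Indeed, a collider on a path that is active given $S$ would lie in $S$. So would its parents on the path, which is impossible for an active path with ends outside $S$. The active paths are thus the collider-free paths that avoid $S$.

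Number the vertices in a topological order of $G$. Color the roots arbitrarily with two colors, and color each other vertex opposite to its last parent. Let $Z$ be one color class. The query $(\varepsilon_Z^G,\varepsilon_{Z^c}^G)$ holds in $G$. We show that it fails in every other faithful candidate $G'$.

By Lemma 1, $1,\dots,n$ is not a topological order of $G'$. Let $i$ be the least vertex that has a $G'$-parent outside $S=\{1,\dots,i-1\}$. Then $S$ is ancestral in both graphs, and $i$ is a root of $G-S$. Choose a root $x\ne i$ of $G'-S$ that is an ancestor of $i$. Let $A$ be the set of ancestors of $x$ in $G-S$, including $x$. By (∗), $x$ and $i$ are correlated given $S$, so $i\in A$.

No other root $i'$ of $G-S$ belongs to $A$. Such an $i'$ would be correlated with $x$ given $S$, so $x$ would be an ancestor of $i'$ in $G'-S$. Then $i$ and $i'$ would be correlated given $S$, although they are distinct roots of $G-S$.

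Let $b$ be the least element of $A\setminus\{i\}$. It is not a root of $G-S$, and its parents there are smaller elements of $A$. Hence $i$ is its only parent outside $S$. So $i$ is its last parent, and $i$ and $b$ have different colors.

By Lemma 1,
$$\varepsilon_x^{G'}=r(x\mid S),\qquad \varepsilon_i^G=r(i\mid S),\qquad \varepsilon_b^G=r(b\mid S\cup\{i\}).$$
The inner product of the first two vectors is the partial covariance of $x$ and $i$ given $S$, which is nonzero. The inner product of the first and third is the partial covariance of $x$ and $b$ given $S\cup\{i\}$. This is nonzero by (∗), since $b$ is an ancestor of $x$ in $G-(S\cup\{i\})$. Thus $x$ lies in both supports in $G'$, and the query fails. $\square$

### A.5 Proof of Theorem 3

The answer sequences of a correct strategy form a binary prefix code for $\mathcal F$. This gives the lower bounds $\log_2|\mathcal F|$ and $H(\mu)$. The tests asked when the truth is $G$ form a certificate for $G$, which gives the remaining lower bound.

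For the worst-case upper bound, apply Theorem 1 to the remaining candidates at each step. After $t$ tests, at least one and at most $(2/3)^t|\mathcal F|$ remain. Hence $t\le\log_{3/2}|\mathcal F|$.

For the expected cost, use Algorithm 1. Each step removes a candidate, so the algorithm terminates. Its transcript and the true graph determine each other, so the transcript has entropy $H(\mu)$. Each balanced test contributes conditional entropy at least $h(1/3)>0.918$, where $h$ is the binary entropy. By the chain rule, the expected number of balanced tests is at most $H(\mu)/h(1/3)\le1.09H(\mu)$.

A candidate $G$ is chosen for certification at no more than one node of the decision tree. Indeed, it has positive conditional mass only along its own path, and that path ends once $G$ is certified. At such a node its conditional mass exceeds $1/3$, so the node is reached with probability below $3\mu(G)$. The expected cost of all certificates is therefore at most $3\sum_G\mu(G)c_{\mathcal F}(G)$. $\square$

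### A.6 Proof of Theorem 4

Draw an arc $j\Rightarrow i$ whenever $i\neq j$ and $(e_i,\omega_j)$ fails. By Proposition 2, this digraph contains the true graph and is contained in its transitive closure. It is therefore acyclic and has the same topological orders.

For $j\notin W$, the query $(e_W,\omega_j)$ fails exactly when $j$ has an arc into $W$. So Algorithm 2 is depth-first search on this digraph. In an acyclic digraph, each vertex finishes after all its out-neighbors. The final list is thus a topological order, and by Lemma 1 it yields the true graph.

Each vertex ends its loop with one query that holds. Each vertex found by bisection costs one failing query and at most $\lceil\log_2|W|\rceil$ more, and the values of $|W|$ at these moments are distinct. The total is at most
$$2n+\sum_{k=1}^n\lceil\log_2k\rceil\le\log_2n!+3n.$$

For $\Sigma_0$ and $|S|=k$, the block indexed by $S$ has inverse $I-\mathbf1\mathbf1^\top/(k+1)$. Hence, for $c\notin S$,
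$$r(c\mid S)=e_c-\frac1{k+1}\sum_{s\in S}e_s, \tag{2}$$
and any two distinct variables outside $S$ have partial covariance $1/(k+1)\neq0$. The $n!$ orders therefore give $n!$ distinct complete DAGs, all faithful. Theorem 3 gives the lower bound. $\square$

### A.7 Proof of Theorem 5

The queries $(e_i,\omega_j)$ reveal the digraph of Section A.6, which proves the upper bound.

For the lower bound, take $\Sigma_0$, whose candidates correspond to the $n!$ orders. Call two orders *neighbors* if they differ by swapping two consecutive entries. A list that determines the graph must distinguish all $(n-1)\,n!/2$ pairs of neighbors. The theorem therefore follows from the next lemma. Throughout, $C$ denotes absolute constants.

**Lemma 2.** *For $\Sigma_0$, one test distinguishes at most $C\,(n-1)!$ pairs of neighbors.*

*Proof.* By Proposition 1, we may take the test to be a query $(u,v)$ between two vectors. Call an order *valid* if the query holds in it. Represent each vertex $c$ by the point
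$$(x_c,y_c)=(\langle u,e_c\rangle,\langle v,e_c\rangle)$$
in the plane. Points are counted with multiplicity.

**Step 1: two descriptions of validity.** Write $x(S)=\sum_{s\in S}x_s$, and define $y(S)$ in the same way. By (2), an order is valid if and only if every vertex $c$, with predecessor set $S$, satisfies
$$\Big(x_c-\frac{x(S)}{|S|+1}\Big)\Big(y_c-\frac{y(S)}{|S|+1}\Big)=0. \tag{3}$$

Let $f(S)$ be the inner product of the projections of $u$ and $v$ on $e_S$. For an initial segment $S$ of an order with basis $\varepsilon$,
$$f(S)=\sum_{c\in S}\frac{\langle u,\varepsilon_c\rangle\langle v,\varepsilon_c\rangle}{\langle\varepsilon_c,\varepsilon_c\rangle}.$$
So the order is valid if and only if $f$ vanishes on all its initial segments. Put $\beta_{cs}=(x_c-x_s)(y_c-y_s)$. The inverse computed before (2) gives
$$(|S|+1)f(S)=(|S|+1)\sum_{s\in S}x_sy_s-x(S)y(S)=\sum_{s\in S}x_sy_s+\sum_{\{c,s\}\subseteq S}\beta_{cs}.$$
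Taking differences along the order, validity is equivalent to
$$x_cy_c+\sum_{s\text{ before }c}\beta_{cs}=0\qquad\text{for every }c. \tag{4}$$

Let $\Gamma$ be the graph that joins $c$ and $s$ when $\beta_{cs}\ne0$, that is, when their points differ in both coordinates. Swapping consecutive vertices that are not joined in $\Gamma$ leaves (4) unchanged. Let $p_{ab}$ be the fraction of valid orders among the $(n-1)!$ in which $a$ immediately precedes $b$. The number of distinguished pairs is at most
$$(n-1)!\sum_{(a,b):\ \{a,b\}\in\Gamma}p_{ab}. \tag{5}$$

**Step 2: the case without a large line.** Let $\ell$ be a horizontal or vertical line that contains the most points. Suppose it contains at most $n/8$.

Reveal a uniformly random order one entry at a time. By (3), the next point must lie on one of two axis-parallel lines determined by the past. In each of the first $\lfloor n/2\rfloor$ steps, this allows at most $n/4$ of at least $n/2$ remaining points. Thus at most $2^{-\lfloor n/2\rfloor}n!$ orders are valid. Each has $n-1$ neighbors, and $n(n-1)2^{-\lfloor n/2\rfloor}$ is bounded, so the lemma holds in this case.

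From now on, $\ell$ contains more than $n/8$ points. By symmetry we take it to be horizontal. Let $T$ be the set of vertices off $\ell$, and let $\nu=|T|$. Every edge of $\Gamma$ meets $T$, so we may assume $\nu\ge1$.

**Step 3: a dense bipartite part of $\Gamma$.** We find a set $K$ of $m$ vertices on $\ell$ and a set $J\subseteq T$ of $D\ge1$ vertices such that:

- (i) each vertex of $K$ has all its $\Gamma$-neighbors in $J$, and has at least $D/2$ of them;
- (ii) $m\ge D/8$;
- (iii) $\Gamma$ has at most $8mD$ edges.

If no vertical line contains more than $\nu/2$ vertices of $T$, let $K$ be all vertices on $\ell$ and let $J=T$. Then (i) holds. Properties (ii) and (iii) follow because $m>n/8$ and $\Gamma$ has at most $\nu n$ edges.

Otherwise, let $\ell'$ be such a vertical line. Let $B$ be the vertices at $\ell\cap\ell'$, let $W$ be the other vertices on $\ell$, and let $O$ be the vertices on neither line. Then $|O|<\nu/2$. The maximality of $\ell$ gives $|W|\ge|T\cap\ell'|>\nu/2$.

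Every vertex of $W$ is joined to all of $T\cap\ell'$, and every vertex of $B$ is joined exactly to $O$. There are at most $\nu^2/2\le|W|\nu$ edges inside $T$. So $\Gamma$ has at most $|B||O|+2|W|\nu$ edges.

If $|B||O|\le|W|\nu$, take $(K,J)=(W,T)$. If not, then $|B|>|W|>|O|\ge1$, and we take $(K,J)=(B,O)$. In both cases (i)–(iii) hold.

**Step 4: independent chances to fail.** We must bound the sum in (5) by a constant. If $m=1$, then $\Gamma$ has at most $64$ edges and we are done. Assume $m\ge2$. If $D<8$, set aside the at most $21$ edges inside $J$, which contribute a constant. By (iii), it suffices to prove
$$p_{ab}\le \frac{C}{mD} \tag{6}$$
for every remaining edge.

Merge $a$ and $b$ into one object, and order the $n-1$ objects by independent uniform times in $[0,1]$. Let $K'=K\setminus\{a,b\}$. Since $K$ contains no edge of $\Gamma$, we have $m'=|K'|\ge m-1\ge m/2$.

Condition on the times of all objects outside $K'$. For $c\in K'$, the left side of (4) is now a step function of the time of $c$ alone. Let $D_c$ be its number of nonzero jumps, which does not depend on the times. If $a$ and $b$ are not both in $J$, then $D_c$ is the degree of $c$ in $\Gamma$. If both are, merging removes at most two jumps, and $D\ge8$. In either case (i) gives
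$$D/4\le D_c\le D.$$

The jump times cut $[0,1]$ into $D_c+1$ intervals, and the function cannot vanish on two consecutive ones. Group the intervals, from the left, into $q_c=\lceil D_c/2\rceil$ consecutive pairs, with at most one left over. Let $\phi_c$ be the sum, over these pairs, of the shorter length. Equation (4) for $c$ fails with conditional probability at least $\phi_c$.

These events are conditionally independent over $c\in K'$. By the inequality of arithmetic and geometric means,
$$p_{ab}\le\mathbb E\prod_{c\in K'}(1-\phi_c)\le\max_{c\in K'}\mathbb E(1-\phi_c)^{m'}. \tag{7}$$

**Step 5: the interval lengths.** Fix $c\in K'$ and write $q=q_c$. The interval lengths have the law of $D_c+1$ independent standard exponential variables divided by their sum. For two such variables $\xi,\xi'$, the variables $2\min(\xi,\xi')$ and $|\xi-\xi'|$ are again independent standard exponentials, with the same sum. Hence $R=2\phi_c$ has the distribution $\mathrm{Beta}(q,\ D_c+1-q)$. For every integer $k\ge0$,
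$$\mathbb E(1-R)^k=\prod_{i=D_c+1-q}^{D_c}\frac{i}{i+k}\le\Big(1+\frac kD\Big)^{-q}.$$

Let $M\sim\mathrm{Binomial}(m',1/2)$ be independent of $R$. The binomial theorem gives $\mathbb E(1-R/2)^{m'}=\mathbb E(1-R)^M$. Hoeffding's inequality gives $\Pr(M<m'/4)\le e^{-m'/8}$. Since $m'\ge m/2$,
$$\mathbb E(1-\phi_c)^{m'}\le e^{-m/16}+\Big(1+\frac m{8D}\Big)^{-q}.$$

The first term is at most $C/m^2$, and so at most $C/(mD)$ by (ii). For the second, we have $q\ge\max\{1,D/8\}$, and (ii) gives $m/(8D)\ge1/64$. It is therefore at most
$$\frac{8D}{m}\Big(\frac{65}{64}\Big)^{1-D/8}\le\frac{C}{mD}.$$
Together with (7), this proves (6). Lemma 2 and Theorem 5 follow. $\square$
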